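\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Wt}{\widetilde{W}}

\begin{document}

\title{A short proof of the transportation cost inequalities for stochastic reaction diffusion equations on $\mathbb{R}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shang and Zhang proved Talagrand's inequality on $C([0,T],L^2_{tem})$ and on $C([0,T],C_{tem})$ for the stochastic reaction diffusion equation on $\R$ driven by space-time white noise, with a Lipschitz drift, a bounded Lipschitz diffusion coefficient and a deterministic initial value. We give one short proof of both results. The difference of the two coupled solutions is divided by a power of the energy spent so far by the Girsanov drift. After this normalization, the usual pointwise moment calculation and Kolmogorov's continuity theorem suffice. The proof gives the inequality for a stronger cost, the uniform norm with weight $(1+|x|)^{-1}$.
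\end{abstract}

\section{Introduction}

For Borel probability measures $\mu,\nu$ on a metric space $(X,d)$, the quadratic Wasserstein distance and the relative entropy are
\[
W_2(\nu,\mu):=\inf\big(\E\,d(\xi,\eta)^2\big)^{1/2},\qquad
H(\nu|\mu):=\int_X\log\frac{\dd\nu}{\dd\mu}\,\dd\nu .
\]
The infimum runs over pairs of random elements $\xi,\eta$ with laws $\nu,\mu$, and $H(\nu|\mu):=\infty$ unless $\nu\ll\mu$.

\begin{definition}
The quadratic transportation cost inequality holds for $\mu$ with constant $C$ if
\begin{equation}\label{T2}
W_2(\nu,\mu)^2\le 2C\,H(\nu|\mu)\quad\text{for every probability measure $\nu$ on $X$.}
\end{equation}
\end{definition}

We are concerned with \eqref{T2} when $\mu$ is the law of the solution of
\begin{equation}\label{spde}
\frac{\partial u}{\partial t}=\frac12\frac{\partial^2u}{\partial x^2}+b(u)+\sigma(u)\frac{\partial^2W}{\partial t\partial x}
\quad\text{on }(0,T]\times\R,\qquad u(0,\cdot)=u_0 .
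\end{equation}
Here $T<\infty$, $W$ is a space-time white noise, $b$ is Lipschitz, $\sigma$ is bounded and Lipschitz, and $u_0$ is deterministic. Li, Shang and Zhang \cite{LSZ} proved \eqref{T2} on $C([0,T],E)$ for $u_0\in E$, where $E$ is either of the spaces $L^2_{tem}$, $C_{tem}$ recalled in Section~\ref{S2}. Our aim is to simplify their proof.

\medskip
Inequality \eqref{T2} is due to Talagrand \cite{T} for Gaussian measures and to Feyel and \"Ust\"unel \cite{FU} on Wiener space. Djellout, Guillin and Wu \cite{DGW} obtained it for diffusions by a coupling based on Girsanov's theorem. That coupling is the starting point of \cite{LSZ} and of this paper. For reaction diffusion equations on a bounded interval, the $L^2$ metric was treated by Boufoussi and Hajji \cite{BH} and by Khoshnevisan and Sarantsev \cite{KS}; the latter also covered the uniform metric for additive noise.

With multiplicative noise and a uniform metric there is a mismatch of exponents. The entropy controls only the \emph{second} moment of the Girsanov drift, whereas the standard bounds for the supremum of a stochastic convolution need \emph{high} moments. Shang and Zhang \cite{SZ1} overcame this on $[0,1]$. They proved a high moment bound by the factorization method, and lowered the exponent by truncating the integrand and integrating tail probabilities. The proof in \cite{LSZ} carries out this scheme in weighted $L^2$ spaces, using a Hilbert-space Burkholder inequality. For $C_{tem}$ it imports a second pair of high and low moment bounds \cite[Lemma 5.1]{LSZ} and adds an auxiliary $L^2$ estimate \cite[Lemma 5.2]{LSZ}. Among later works, Zhang and Qian \cite{ZQ} again rely on the low moment bound of \cite{SZ1}. Shang and Zhang \cite{SZ2} prove a direct second moment bound on $[0,1]$ by factorization and $L^p$-valued stochastic integration. It is designed for invariant measures, and has the supremum in time outside the expectation.

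\medskip
We remove the mismatch by a normalization. Let $h$ be the Girsanov drift and let $A_t=\varepsilon+\int_0^t\int_\R h^2\,\dd y\,\dd s$. The forcing that separates the two coupled solutions is at most a constant times $A_t^{1/2}$, uniformly in $x$. Its tenth moment may be infinite, but that of $A_t^{-2/5}A_t^{1/2}$ is exactly $\E A_t$, which the entropy controls. Moreover, the factor $A_t^{-2/5}$ is adapted and nonincreasing, so it passes through Burkholder's inequality at the price of a factor $2$. We may therefore run the classical pointwise moment calculation of Walsh \cite{Wa} with this factor attached, and return to second moments by the elementary inequality $\xi^2\le A+\xi^{10}A^{-4}$. (The exponent $10$ is a convenient number above the threshold $8$ in Kolmogorov's theorem.)

This argument needs no factorization, no vector-valued stochastic integral, no tail estimate and no exponentially weighted heat kernel bound, and it treats both spaces at once. The device of integrating a negative power of an increasing process against a martingale, and then integrating by parts, is not new. It comes from the proof of the Burkholder--Davis--Gundy inequalities by Getoor and Sharpe \cite{GS}; see also \cite[Chapter III, \S3]{IW}. There the increasing process is the bracket of the martingale. What we add is the use of the energy $A$ as one normalizer for all points $(t,x)$, inside the Gronwall argument.

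\medskip
Section~\ref{S2} contains the statements and the Girsanov lemma, and Section~\ref{S3} two moment estimates. The theorems are proved in Sections~\ref{S4} and~\ref{S5}. We do not revisit the corollaries of \cite{LSZ} on random initial values.

\medskip
\noindent\emph{Constants.} The letter $c$ denotes a finite constant which may change from line to line and depends only on $T$ and on the numbers $L_b,L_\sigma,K_\sigma$ below.

\section{Statement of the main results}\label{S2}

Let $W$ be defined on $(\Omega,\mathcal F,\PP)$ and let $\{\mathcal F_t\}$ be its augmented filtration. Write $p_t(x,y)=(2\pi t)^{-1/2}e^{-(x-y)^2/2t}$, and let $P_t$ be the heat semigroup. A solution of \eqref{spde} is an adapted random field $u$, continuous on $(0,T]\times\R$ and equal to $u_0$ at time $0$, such that for each $(t,x)$, almost surely,
\begin{equation}\label{mild}
\begin{aligned}
u(t,x)=P_tu_0(x)&+\int_0^t\!\int_\R p_{t-s}(x,y)\,b(u(s,y))\,\dd y\,\dd s\\
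&+\int_0^t\!\int_\R p_{t-s}(x,y)\,\sigma(u(s,y))\,W(\dd s,\dd y),
\end{aligned}
\end{equation}
the Lebesgue integrals being absolutely convergent. See \cite{S} for the equivalence with the weak formulation.

For $\lambda>0$ put
\[
\|f\|_{L^2_\lambda}:=\Big(\int_\R f(x)^2e^{-2\lambda|x|}\,\dd x\Big)^{1/2},\qquad
\|f\|_{C_\lambda}:=\sup_{x\in\R}|f(x)|e^{-\lambda|x|}.
\]
The space $L^2_{tem}$ consists of the measurable $f$ with $\|f\|_{L^2_\lambda}<\infty$ for all $\lambda>0$, and $C_{tem}$ of the continuous $f$ with $\|f\|_{C_\lambda}<\infty$ for all $\lambda>0$. (In \cite{LSZ} the elements of $L^2_{tem}$ are also taken continuous. Our proof works with either convention.) Their metrics are, respectively,
\[
\rho(f,g):=\sum_{n\ge1}2^{-n}\min\{1,\|f-g\|_{L^2_{1/n}}\},\qquad
\varrho(f,g):=\sum_{n\ge1}2^{-n}\min\{1,\|f-g\|_{C_{1/n}}\}.
\]
For either space $E$, the distance on $C([0,T],E)$ is the supremum over $t\in[0,T]$ of the distance in $E$.

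The hypotheses are those of \cite{LSZ}: for all $x,y\in\R$,
\begin{itemize}
\item[(\textbf{H1})] $|b(x)-b(y)|\le L_b|x-y|$;
\item[(\textbf{H2})] $|\sigma(x)|\le K_\sigma$ and $|\sigma(x)-\sigma(y)|\le L_\sigma|x-y|$.
\end{itemize}
For $u_0\in E$ there is then a unique solution $u$ with paths in $C([0,T],E)$; see \cite{S} and \cite[Section 2]{LSZ}. This fact serves only to define the law $\mu$ of $u$ on $C([0,T],E)$.

The first theorem is Theorems 2.3 and 2.4 of \cite{LSZ} taken together.

\begin{theorem}\label{main}
Assume {\rm(\textbf{H1})} and {\rm(\textbf{H2})}. Let $E$ be $L^2_{tem}$ or $C_{tem}$, and let $u_0\in E$. Then $\mu$ satisfies \eqref{T2} on $C([0,T],E)$, with a constant depending only on $T,L_b,L_\sigma,K_\sigma$.
\end{theorem}

We derive it from an estimate in the norm
\[
|f|_*:=\sup_{0\le t\le T,\ x\in\R}\frac{|f(t,x)|}{1+|x|}.
\]
The solution itself may have infinite norm; only a difference of solutions will be measured.

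\begin{theorem}\label{strong}
In the setting of Theorem~\ref{main}, let $H(\nu|\mu)<\infty$. Then there are a probability measure $\Q$ on $(\Omega,\mathcal F)$ and a random field $v$ such that, under $\Q$, $u$ has law $\nu$, $v$ has law $\mu$, and
\[
\E^{\Q}|u-v|_*^2\le c\,H(\nu|\mu).
\]
\end{theorem}

The measure is $\dd\Q:=\frac{\dd\nu}{\dd\mu}(u)\,\dd\PP$, under which $u$ has law $\nu$. When working under $\Q$ we complete the filtration with respect to $\Q$. The next lemma is standard; it goes back to F\"ollmer \cite{F}, see also \cite{DGW,KS}. We include its proof.

\begin{lemma}\label{girsanov}
If $H(\nu|\mu)<\infty$, there is a predictable field $h$ such that
$\Wt(\dd s,\dd y):=W(\dd s,\dd y)-h(s,y)\,\dd y\,\dd s$
is an $\{\mathcal F_t\}$ space-time white noise under $\Q$, and
\begin{equation}\label{energy}
\E^{\Q}\int_0^T\!\int_\R h^2\,\dd y\,\dd s\le 2H(\nu|\mu).
\end{equation}
\end{lemma}

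\begin{proof}
By means of an orthonormal basis of $L^2(\R)$, regard $W$ as a sequence of independent Brownian motions. The martingale representation theorem gives a predictable, almost surely square integrable $\phi$ with
\[
M_t:=\E^{\PP}\Big[\frac{\dd\Q}{\dd\PP}\,\Big|\,\mathcal F_t\Big]=1+\int_0^t\!\int_\R\phi\,\dd W .
\]
This continuous martingale stays at $0$ once it gets there, and $\Q(M_T=0)=0$. So $\min_{t\le T}M_t>0$ $\Q$-a.s. Put $h(s,y):=\phi(s,y)/M_s$ if $M_s>0$, and $h(s,y):=0$ otherwise. By Girsanov's theorem for an absolutely continuous change of measure \cite[Chapter VIII, \S1]{RY}, $\Wt$ is a white noise under $\Q$. By It\^o's formula,
\[
\log M_t=\int_0^t\!\int_\R h\,\dd\Wt+\frac12\int_0^t\!\int_\R h^2\,\dd y\,\dd s\qquad\Q\text{-a.s.}
\]
Let $\tau_n:=T\wedge\inf\{t:\int_0^t\int_\R h^2\,\dd y\,\dd s\ge n\}$. The stochastic integral stopped at $\tau_n$ has $\Q$-mean zero. Hence, by Jensen's inequality,
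\[
\frac12\,\E^{\Q}\int_0^{\tau_n}\!\!\int_\R h^2\,\dd y\,\dd s
=\E^{\PP}[M_{\tau_n}\log M_{\tau_n}]\le\E^{\PP}[M_T\log M_T]=H(\nu|\mu).
\]
Let $n\to\infty$.
\end{proof}

\section{Moment estimates}\label{S3}

In this section $W$ is a space-time white noise on an arbitrary filtered probability space, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We fix a bounded predictable field $g$, and a process $(\theta_t)_{t\le T}$ which is \emph{adapted, continuous, bounded, strictly positive and nonincreasing}.

\begin{lemma}\label{burk}
For $t\le T$ and deterministic $k\in L^2([0,t]\times\R)$,
\[
\Big\|\theta_t\int_0^t\!\int_\R kg\,\dd W\Big\|_{10}^2
\le c\int_0^t\!\int_\R k(s,y)^2\,\|\theta_sg(s,y)\|_{10}^2\,\dd y\,\dd s,
\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $N_r:=\int_0^r\int_\R\theta kg\,\dd W$. Since $\theta^{-1}$ is continuous, positive and nondecreasing, integration by parts gives
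\[
\Big|\int_0^t\!\int_\R kg\,\dd W\Big|
=\Big|\int_0^t\theta_s^{-1}\,\dd N_s\Big|
=\Big|\theta_t^{-1}N_t-\int_0^tN_s\,\dd(\theta_s^{-1})\Big|
\le2\theta_t^{-1}\sup_{s\le t}|N_s| .
\]
By the Burkholder--Davis--Gundy inequality, $\|\sup_{s\le t}|N_s|\,\|_{10}^2\le c\,\|\langle N\rangle_t\|_5$. Now apply Minkowski's inequality to $\langle N\rangle_t=\int_0^t\int_\R k^2(\theta g)^2\,\dd y\,\dd s$.
\end{proof}

We recall the usual bounds for the heat kernel. Let $k_{t,x}(s,y):=p_{t-s}(x,y)$ for $s<t$, and $k_{t,x}(s,y):=0$ for $s\ge t$. The identity $\int_\R p_r(x,y)p_{r'}(x',y)\,\dd y=p_{r+r'}(x,x')$ gives, with norms in $L^2=L^2([0,T]\times\R)$ and $t\le t'$,
\begin{gather}
\int_\R p_r(x,y)^2\,\dd y=(4\pi r)^{-1/2},\qquad\|k_{t,x}\|_{L^2}^2=\sqrt{t/\pi},\label{k0}\\
\|k_{t,x}-k_{t,x'}\|_{L^2}^2=\int_0^t\frac{1-e^{-(x-x')^2/4r}}{\sqrt{\pi r}}\,\dd r\le c\,|x-x'|,\label{k1}\\
\|k_{t,x}-k_{t',x}\|_{L^2}^2=\frac{\sqrt t+\sqrt{t'}-\sqrt{2(t+t')}+\sqrt{2(t'-t)}}{\sqrt\pi}\le\sqrt{t'-t}.\label{k2}
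\end{gather}
The two inequalities follow from $1-e^{-q}\le\min\{1,q\}$ and $\sqrt t+\sqrt{t'}\le\sqrt{2(t+t')}$.

We use Kolmogorov's theorem in the following form \cite[Theorem I.2.1 and its proof]{RY}. Suppose a random field $X$ on a compact rectangle in $\R^2$ satisfies $\|X(z)-X(z')\|_p\le G|z-z'|^\gamma$, where $0<\gamma\le1$ and $\gamma p>2$. Then $X$ has a continuous version, and $\|\sup_{z,z'}|X(z)-X(z')|\,\|_p$ is at most $G$ times a constant depending only on $p$, $\gamma$ and the side lengths.

\begin{lemma}\label{sup}
The field $Z(t,x):=\int_0^t\int_\R p_{t-s}(x,y)g(s,y)\,W(\dd s,\dd y)$ has a continuous version, and
\[
\big\|\,\theta_T|Z|_*\big\|_{10}\le c\sup_{s\le T,\ y\in\R}\|\theta_sg(s,y)\|_{10},
\]
where $c$ depends only on $T$.
\end{lemma}

\begin{proof}
Call the supremum $G$, and let $I_j:=[0,T]\times[j,j+1]$ for $j\in\mathbb Z$. Apply Lemma~\ref{burk} at time $T$ with $k=k_z-k_{z'}$. By \eqref{k1} and \eqref{k2},
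\[
\|\theta_TZ(z)-\theta_TZ(z')\|_{10}\le c\,G\,|z-z'|^{1/4},\qquad z,z'\in I_j .
\]
Since $10/4>2$, the field $\theta_TZ$, and hence $Z$, has a continuous version. Since $Z(0,\cdot)=0$, we also get $\E\sup_{I_j}|\theta_TZ|^{10}\le c\,G^{10}$, uniformly in $j$. Therefore
\[
\E\big[\theta_T^{10}|Z|_*^{10}\big]\le c\,G^{10}\sum_{j\in\mathbb Z}\ \sup_{x\in[j,j+1]}(1+|x|)^{-10}\le c\,G^{10}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{strong}}\label{S4}

Take $h$ and $\Wt$ from Lemma~\ref{girsanov}. In this section all expectations and norms $\|\cdot\|_{10}$ refer to $\Q$, and Section~\ref{S3} is applied to $\Wt$.

\medskip
\noindent\emph{Step 1: the coupling.}
The solution is a measurable function of its noise, say $u=\Phi(W)$. Put $v:=\Phi(\Wt)$. The law of $(v,\Wt)$ under $\Q$ is that of $(u,W)$ under $\PP$. Thus $v$ has law $\mu$ and solves \eqref{mild} with $\Wt$ in place of $W$. Set
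\[
w:=u-v,\qquad g:=\sigma(u)-\sigma(v),\qquad Z(t,x):=\int_0^t\!\int_\R k_{t,x}\,g\,\dd\Wt .
\]
As $|g|\le2K_\sigma$, we may take $Z$ continuous by Lemma~\ref{sup}. Subtracting the two equations gives, for each $(t,x)$, almost surely,
\begin{equation}\label{diff}
w(t,x)=Z(t,x)+\int_0^t\!\int_\R k_{t,x}\,\sigma(u)h\,\dd y\,\dd s+\int_0^t\!\int_\R k_{t,x}\,\big(b(u)-b(v)\big)\,\dd y\,\dd s .
\end{equation}
Fix $\varepsilon>0$ and define
\[
A_t:=\varepsilon+\int_0^t\!\int_\R h^2\,\dd y\,\dd s,\qquad R(t,x):=|Z(t,x)|+K_\sigma T^{1/4}A_t^{1/2}.
\]
By the Cauchy--Schwarz inequality and \eqref{k0}, the sum of the first two terms on the right of \eqref{diff} is at most $R(t,x)$ in absolute value.

\medskip
\noindent\emph{Step 2: removing the reaction term.}
For $f\ge0$ let $Sf(t,x):=\int_0^tP_{t-s}f(s,\cdot)(x)\,\dd s$. By the semigroup property,
\[
S^{n+1}f(t,x)=\int_0^t\frac{(t-s)^n}{n!}\,P_{t-s}f(s,\cdot)(x)\,\dd s\le\frac{T^n}{n!}\,Sf(t,x).
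\]
Let $B:=|b(u)-b(v)|\le L_b|w|$. Step 1 says that $|w|\le R+SB$ almost surely at each point. By Fubini's theorem this holds, almost surely, at almost every point. Hence $SB\le L_bSR+L_bS^2B$, and by iteration
\[
SB\le\sum_{j=1}^nL_b^jS^jR+L_b^nS^{n+1}B\le L_be^{L_bT}SR+\frac{(L_bT)^n}{n!}\,SB .
\]
The drift integrals in \eqref{mild} converge absolutely, so $SB(t,x)<\infty$ almost surely. Letting $n\to\infty$, we obtain for each $(t,x)$
\begin{equation}\label{path}
|w(t,x)|\le R(t,x)+c\,SR(t,x)\qquad\text{a.s.}
\end{equation}

\medskip
\noindent\emph{Step 3: normalized moments.}
The process $\theta_t:=A_t^{-2/5}\le\varepsilon^{-2/5}$ meets the requirements of Section~\ref{S3}, and
\begin{equation}\label{norm}
\|\theta_tA_t^{1/2}\|_{10}^{10}=\E A_t\le\E A_T<\infty .
\end{equation}
Put
\[
m(t):=\sup_{s\le t,\ x\in\R}\|\theta_sR(s,x)\|_{10}.
\]
This is finite by \eqref{norm}, Lemma~\ref{burk} and \eqref{k0}, because $\theta g$ is bounded. Multiply \eqref{path} by $\theta_t$, and use $\theta_t\le\theta_s$ inside the integral defining $SR$. Minkowski's inequality gives
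\begin{equation}\label{gm}
\|\theta_tg(t,x)\|_{10}\le L_\sigma\|\theta_tw(t,x)\|_{10}\le c\,m(t).
\end{equation}
By \eqref{norm}, Lemma~\ref{burk}, \eqref{k0} and \eqref{gm},
\[
\|\theta_tR(t,x)\|_{10}^{10}
\le c\,\E A_T+c\Big(\int_0^t\frac{m(s)^2}{\sqrt{t-s}}\,\dd s\Big)^5
\le c\,\E A_T+c\int_0^tm(s)^{10}\,\dd s .
\]
The last step is H\"older's inequality with exponents $5/4$ and $5$, the function $(t-s)^{-5/8}$ being integrable. The right side is nondecreasing in $t$ and does not depend on $x$, so it bounds $m(t)^{10}$. Gronwall's lemma yields
\begin{equation}\label{m}
m(T)^{10}\le c\,\E A_T .
\end{equation}

\medskip
\noindent\emph{Step 4: back to second moments.}
For $\xi\ge0$ and $A>0$ we have $\xi^2\le A+\xi^{10}A^{-4}$: the first term suffices if $\xi^2\le A$, and the second otherwise. Since $A_T^{-4}=\theta_T^{10}$, Lemma~\ref{sup}, \eqref{gm} and \eqref{m} give
\[
\E|Z|_*^2\le\E A_T+\E\big[\theta_T^{10}|Z|_*^{10}\big]\le c\,\E A_T .
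\]
Next, $\int_\R p_r(x,y)(1+|y|)\,\dd y\le1+|x|+\sqrt r$, so $|SR|_*\le c\,|R|_*$. The field $w$ vanishes at $t=0$ and is continuous for $t>0$. Hence \eqref{path}, used at rational points, gives $|w|_*\le c\,|R|_*$ almost surely. By \eqref{energy},
\[
\E|w|_*^2\le c\,\E|Z|_*^2+c\,\E A_T\le c\,\E A_T\le c\,\big(\varepsilon+2H(\nu|\mu)\big).
\]
No constant depends on $\varepsilon$, and the theorem follows on letting $\varepsilon\downarrow0$.\qed

\section{Proof of Theorem \ref{main}}\label{S5}

We may assume $H(\nu|\mu)<\infty$. Take the coupling of Theorem~\ref{strong} and let $w=u-v$. For $n\ge1$ we have $1+|x|\le2n\,e^{|x|/(2n)}$, so that
\[
|w(t,x)|\,e^{-|x|/n}\le2n\,e^{-|x|/(2n)}\,|w|_* .
\]
Both $\|w(t)\|_{C_{1/n}}$ and $\|w(t)\|_{L^2_{1/n}}$ are therefore at most $(2n)^{3/2}|w|_*$. For either choice of $E$, the distance between $u$ and $v$ in $C([0,T],E)$ is thus at most $\kappa|w|_*$, where $\kappa:=\sum_{n\ge1}2^{-n}(2n)^{3/2}<\infty$. Consequently
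\[
W_2(\nu,\mu)^2\le\kappa^2\,\E^{\Q}|w|_*^2\le c\,H(\nu|\mu),
\]
which is \eqref{T2}.\qed

\begin{remark}
For each $\lambda>0$ the function $(1+|x|)e^{-\lambda|x|}$ is bounded and square integrable. So Theorem~\ref{strong} also gives \eqref{T2}, with a constant depending on $\lambda$ as well, for the untruncated distances $\sup_{t\le T}\|\cdot\|_{L^2_\lambda}$ and $\sup_{t\le T}\|\cdot\|_{C_\lambda}$ that occur in the proofs of \cite{LSZ}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BH} B. Boufoussi and S. Hajji, Transportation inequalities for stochastic heat equations, \emph{Statist. Probab. Lett.} 139 (2018), 75--83.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, \emph{Ann. Probab.} 32 (2004), 2702--2732.

\bibitem{FU} D. Feyel and A. S. \"Ust\"unel, Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space, \emph{Probab. Theory Related Fields} 128 (2004), 347--385.

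\bibitem{F} H. F\"ollmer, Time reversal on Wiener space, in \emph{Stochastic Processes -- Mathematics and Physics}, Lecture Notes in Math. 1158, Springer, 1986, 119--129.

\bibitem{GS} R. K. Getoor and M. J. Sharpe, Conformal martingales, \emph{Invent. Math.} 16 (1972), 271--308.

\bibitem{IW} N. Ikeda and S. Watanabe, \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed., North-Holland/Kodansha, 1989.

\bibitem{KS} D. Khoshnevisan and A. Sarantsev, Talagrand concentration inequalities for stochastic partial differential equations, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7 (2019), 679--698.

\bibitem{LSZ} Y. Li, S. Shang and T. Zhang, Transportation cost inequalities for stochastic reaction diffusion equations on the whole line $\R$, arXiv:2305.19739 (2023).

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

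\bibitem{SZ1} S. Shang and T. Zhang, Talagrand concentration inequalities for stochastic heat-type equations under uniform distance, \emph{Electron. J. Probab.} 24 (2019), no. 129, 1--15.

\bibitem{SZ2} S. Shang and T. Zhang, Transportation-cost inequalities for invariant measures of stochastic reaction-diffusion equations driven by space-time white noise, arXiv:2607.17087 (2026).

\bibitem{S} T. Shiga, Two contrasting properties of solutions for one-dimensional stochastic partial differential equations, \emph{Canad. J. Math.} 46 (1994), 415--437.

\bibitem{T} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{Wa} J. B. Walsh, An introduction to stochastic partial differential equations, in \emph{\'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIV--1984}, Lecture Notes in Math. 1180, Springer, 1986, 265--439.

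\bibitem{ZQ} B. Zhang and B. Qian, Transportation cost inequalities for mean reflection SPDEs with white noise, arXiv:2605.17328 (2026).

\end{thebibliography}

\end{document}
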